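# Achieving Doubly Logarithmic Query Complexity in Fair Division via Shared Seeds and Scalars

Claude

*Autonomous unpublished manuscript*

## Abstract

Envy-freeness up to one good (EF1) is the standard fairness guarantee for indivisible goods. When the number of goods $m$ is large, eliciting preferences becomes the main cost of attaining it. For a fixed number $n$ of additive agents, recent work finds an EF1 allocation with $O(\log m)$ value queries, which is optimal among deterministic algorithms. This paper determines the randomized complexity, which is exponentially smaller. In our algorithm, SeedEF1, a shared seed generates the queried sets and the agents reply with scalars. It returns a complete, exactly EF1 allocation with probability at least $1-\delta$ after $O(n^3\log\log m)+\mathrm{poly}(n/\delta)$ queries. Conversely, any algorithm making at most $\frac13\log_2\log_2 m$ queries succeeds with vanishing probability on some instance. The bounded-error query complexity of EF1 is therefore $\Theta(\log\log m)$ for every fixed $n\ge2$. For valuations of effective rank $\kappa$, it is $\Theta(\log\log\kappa)$, whatever the number of goods.

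## 1 Introduction

Fair division asks how to share goods among agents with different preferences. With indivisible goods, some envy may be unavoidable. The usual goal is an EF1 allocation, in which envy toward a bundle disappears once one good is removed from it (Lipton et al., 2004; Budish, 2011).

EF1 allocations always exist, but the classical algorithms ask about every good. Oh et al. (2021) therefore counted *value queries*, each of which asks one agent for her value of one set. They proved that deterministic algorithms need $\Omega(\log m)$ queries, and matched this for up to three additive agents. Lin et al. (2026) recently matched it for every fixed $n$. However, the hard instance for two agents only requires separating two hidden goods, which a random split does with probability $1/2$. This leaves open *how many value queries a randomized algorithm needs*. To our knowledge, no sublogarithmic bound was known even for two agents.

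We settle this question with an algorithm that has a parallel in federated learning. In DeComFL (Li et al., 2025), high-dimensional directions come from a shared seed, clients report only scalars obtained from function values, and an effective rank governs the number of rounds. Our algorithm has a similar outline. A seed places the goods at random points of an interval, and the server builds the bundles from subintervals. A few scalars then predict the value of every subinterval, so the unallocated part can shrink doubly exponentially.

Prediction alone does not give exact EF1. With $o(\log m)$ queries, the server generally cannot locate the good whose removal ends an agent's envy. It sees only a block containing that good together with an unknown remainder. We show that each round can cancel the error of the preceding round, and that each agent eventually gains enough slack to ignore everything still unallocated.

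The paper makes the following contributions.

- **Algorithm.** For arbitrary nonnegative additive valuations, SeedEF1 finds an EF1 allocation with probability at least $1-\delta$ using $O(n^3\log\log m)+\mathrm{poly}(n/\delta)$ value queries.
- **Optimality.** Every bounded-error algorithm needs $\Omega(\log\log m)$ value queries, even for identical valuations.
- **A bound free of $m$.** Under a $\kappa$-effective rank assumption, $\kappa$ replaces $m$ in both bounds.
- **Necessary ingredients.** If errors are forbidden, or if answers are single bits, randomized algorithms still need $\Omega(\log m)$ queries.

## 2 Related Work

**Query-Efficient Fair Division:** Following Oh et al. (2021), Bu et al. (2024) introduced comparison queries, each of which two value queries can simulate. For general $n$, Dupré la Tour and Igarashi (2026) obtain EF1 deterministically with $O(n^5\log^2m)$ value queries. Lin et al. (2026) use $O(n^8\log m)$ comparisons; see also Yamagata and Sumita (2026). Feige (2024) studies randomized protocols with cost measured in bits, and Mackenzie and Suzuki (2026) use random sampling for envy-free cake cutting.

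**Seeds, Sketches and Interpolation:** The aim of a dimension-free bound through shared randomness and the form of our effective rank assumption come from Li et al. (2025), although we use none of their theorems. We estimate second moments with the sketch of Alon et al. (1999). Doubly exponential progress on randomly placed data is familiar from interpolation search (Yao and Yao, 1976; Perl et al., 1978).

**Tools for Controlling Envy:** We use envy-cycle elimination (Lipton et al., 2004), picking in a topological order of the envy graph (Biswas and Barman, 2018), and longest-path payments (Aragones, 1995; Halpern and Shah, 2019). Retiring an agent whose slack exceeds the remainder resembles domination in cake cutting (Aziz and Mackenzie, 2016). We prove the variants that we need.

## 3 Doubly Logarithmic Queries in Fair Division

### 3.1 Preliminaries on Fair Division and Random Labels

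There are $n\ge2$ agents and a set $G$ of $m\ge4$ goods. Agent $i$ has a valuation $v_i(S)=\sum_{g\in S}v_i(g)$ with $v_i(g)\ge0$. A server adaptively queries pairs $(i,S)$ and receives $v_i(S)$. Only queries are counted, and $\log$ means $\log_2$.

The server maintains disjoint bundles $A_1,\dots,A_n$ and a permutation $\pi$, where agent $i$ holds $A_{\pi(i)}$. Define
$$e_{ij}=v_i(A_j)-v_i(A_{\pi(i)}),\qquad M_{ij}=\max_{g\in A_j}v_i(g),$$
with empty maxima equal to $0$. Once the bundles cover $G$, the allocation is EF1 exactly when $e_{ij}\le M_{ij}$ for all $i,j$.

Bundles may change owners but never lose goods, so $M_{ij}$ never decreases. Each agent starts *active* and later *retires*. She then keeps her bundle, which is *frozen* and takes no part in later rounds.

The seed, formally a public random string, gives each good an independent uniform label in $(0,1]$. We identify an interval $I=(x,x']$ with the goods labelled in it and write $|I|$ for its length. At *level* $\ell$, the unallocated pool is $P_\ell=(0,2^{-\ell}]$.

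For a failure probability $\delta\in(0,1/2]$ and a sufficiently large absolute constant $C$, set
$$h=3\lceil C\log(n/\delta)\rceil,\qquad N=2^h,\qquad b=2h,\qquad \varepsilon=2^{-10}n^{-2}.$$
Then $N=\mathrm{poly}(n/\delta)$, and $C$ can be chosen so that
$$1/N\le4N^{-1/8}\le\varepsilon. \tag{1}$$

### 3.2 Reducing Envy with Measured Values

The *blocks of level $\ell$* are the $N$ equal subintervals of $P_\ell\setminus P_{\ell+1}$. A **measured round** queries each active agent's value for each block. The active agents then take turns in a fixed cyclic order until the blocks run out. The turn of agent $a$ has three steps.

1. While the envy graph on the active agents has a cycle, each agent on that cycle takes the bundle she envies along it.
2. Order the active agents so that each precedes everyone she envies.
3. In this order, each agent up to and including $a$ adds her favorite remaining block to her bundle.

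Stopping at $a$ ensures that she gains a block while the bundles she envies gain nothing.

### 3.3 Reducing Envy with Predicted Values

A measured round only halves the pool. Suppose instead that $v_i(I)\approx V_i|I|$ for a known $V_i>0$, for every active $i$. Length then acts as money, and a **predicted round** can jump from level $\ell$ to a distant level $\ell'$. Put
$$s=\frac1{8n^2},\qquad a_{ij}=\min\Big\{\frac{e_{ij}}{V_i2^{-\ell}},\ s\Big\}.$$
The server finds a reassignment $\pi'$ of the unfrozen bundles among the active agents, and numbers $q_j\ge0$ that vanish on frozen bundles, such that
$$\sum_jq_j=1-2^{\ell-\ell'},\qquad a_{i\pi'(i)}+q_{\pi'(i)}\ge a_{ij}+q_j\quad\text{for all active $i$ and all $j$}. \tag{2}$$
Lemma 2 shows that they exist. The server cuts $P_\ell\setminus P_{\ell'}$ into intervals $I_j$ of length $q_j2^{-\ell}$, adds $I_j$ to $A_j$, and replaces $\pi$ by $\pi'$.

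### 3.4 SeedEF1 Algorithm

The server first estimates the level $k_i$ at which prediction stops being accurate for agent $i$. It measures near these levels and predicts between them.

> **Algorithm 1: SeedEF1**
>
> 1. Draw the labels and, independently, $N$ independent uniform subsets $S_1,\dots,S_N$ of $G$.
> 2. For each agent $i$, query $W_i=v_i(P_b)$ and every $v_i(S_t\cap P_b)$. Set
> $$V_i=2^bW_i,\qquad \hat\sigma_i^2=\frac1N\sum_{t=1}^N\big(2v_i(S_t\cap P_b)-W_i\big)^2,$$
> $$k_i=b+\big\lceil\log\min\{2m,\,W_i^2/\hat\sigma_i^2\}\big\rceil,$$
> with $k_i=b$ if $\hat\sigma_i=0$.
> 3. Initialize $A_j$ to the $j$-th block of level $0$. Let $\pi$ be the identity and let $\ell=0$.
> 4. Repeat:
>    - Retire each agent with $\ell\ge k_i+2h$. If nobody is active, add $P_\ell$ to $A_1$ and return the allocation.
>    - Query $v_i(A_j)$ for all active $i$ and all $j$. Set $d=\min_{i\text{ active}}k_i-\ell$.
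>    - If $\ell\le b$ or $d\le h$, run a measured round on the unallocated blocks of level $\ell$ and move to level $\ell+1$.
>    - Otherwise run a predicted round and move to level $\ell'=\ell+\lceil d/4\rceil$.

Since $\hat\sigma_i\le W_i$, we always have $k_i\ge b$. In a predicted round every active agent has $k_i>b$, and hence $V_i>0$. Each bundle is described by the seed and a list of interval endpoints, so the server need not store the allocation good by good.

## 4 Correctness and Query Cost Analysis

### 4.1 Correctness Analysis

The proofs appear in Appendix B. The valuations are fixed before the seed is drawn and are otherwise arbitrary.

**Theorem 1 (General Guarantee of SeedEF1).** *For nonnegative additive valuations, SeedEF1 always allocates every good and makes at most*
$$O(n^3\log\log m)+\mathrm{poly}(n/\delta)$$
*value queries. Its output is EF1 with probability at least $1-\delta$.*

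**Remark 1.** The first term pays for the predicted rounds. The second pays for the initial estimates and the measured rounds, and does not depend on $m$.

As in DeComFL, a bound on the ratio of trace to operator norm removes the ambient dimension. Here the relevant matrices are $\mathrm{diag}(v_i(g):g\in S)$.

**Assumption 1 ($\kappa$-Effective Rank).** *For some $\kappa\ge4$, every agent $i$ and set $S$ satisfy $v_i(S)\le\kappa\max_{g\in S}v_i(g)$.*

This always holds with $\kappa=m$. It also holds when each agent values at most $\kappa$ goods, and with constant $\kappa$ when her sorted values decay geometrically.

**Theorem 2 (SeedEF1 with $\kappa$-Effective Rank).** *Under Assumption 1, with probability at least $1-\delta$, SeedEF1 returns an EF1 allocation after $O(n^3\log\log\kappa)+\mathrm{poly}(n/\delta)$ value queries. It does not need to know $\kappa$.*

### 4.2 Query Cost Analysis

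**Theorem 3 (Randomized Lower Bound).** *Let $2\le n\le\sqrt m$. For every randomized algorithm making at most $\frac13\log\log m$ value queries, there are identical nonnegative additive valuations on which its output is EF1 with probability $o(1)$ as $m\to\infty$.*

**Corollary 1.** *For fixed $n\ge2$ and $\delta\in(0,1/2]$, the randomized value-query complexity of EF1 with error $\delta$ is $\Theta(\log\log m)$. Under Assumption 1 it is $\Theta(\log\log\kappa)$ as $\kappa\to\infty$, uniformly over $m\ge\kappa$.*

| Algorithm | Agents | Error | Value queries |
|---|---|---|---|
| Oh et al. (2021) | $n\le3$ | $0$ | $O(\log m)$ |
| Dupré la Tour and Igarashi (2026) | any $n$ | $0$ | $O(n^5\log^2m)$ |
| Lin et al. (2026) | any $n$ | $0$ | $O(n^8\log m)$ |
| **SeedEF1** | any $n$ | $\delta$ | $O(n^3\log\log m)+\mathrm{poly}(n/\delta)$ |
| **SeedEF1 (low rank)** | any $n$ | $\delta$ | $O(n^3\log\log\kappa)+\mathrm{poly}(n/\delta)$ |

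The improvement requires both a positive error probability and numerical answers.

**Proposition 1.** *Fix $n\ge2$.*

*(a) A zero-error randomized EF1 algorithm needs $\Omega(\log m)$ value queries in expectation on some instance.*

*(b) A randomized EF1 algorithm with success probability at least $1/2$ must, in the worst case, receive $(\frac12-o(1))\log m$ bits from the agents.*

## A Conclusion and Future Work

For a fixed number of additive agents, allowing a small error probability lowers the value-query complexity of EF1 from $\Theta(\log m)$ to $\Theta(\log\log m)$.

The bounds are tight in $m$ and $\kappa$ only. The additive polynomial in $n/\delta$ is large and has not been optimized, so we make no claim of practical savings. The optimal dependence on $n$ and $\delta$ remains open, as does the case of general monotone valuations.

## B Theoretical Proof

For every level $\ell$, whether or not the algorithm visits it, we use the following notation.

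| Notation | Meaning |
|---|---|
| $T_i(\ell)$ | Total $v_i$-value of the level-$\ell$ blocks other than the $n^2$ that $i$ values most |
| $J_i(\ell)$ | Maximum of $v_i(H)-\max_{g\in H}v_i(g)$ over level-$\ell$ blocks $H$ |
| $\mu_i$ | $\max_{g\in P_b}v_i(g)$ |
| $\sigma_i^2$ | $\sum_{g\in P_b}v_i(g)^2$ |

A prime denotes a quantity at the end of a round.

### B.1 Main Recursions

**Lemma 1 (Measured Round).** *Let $i$ be active in a measured round at level $\ell$. Let $\beta_{ij}\ge0$ be the largest $v_i$-value of a block added to $A_j$ in this round. Then $e'_{ij}\le\max\{e_{ij},\beta_{ij}\}$. If $\ell\ge1$, then*
$$e'_{ij}\le\max\{e_{ij}-T_i(\ell)/n^2,\ \beta_{ij}\}.$$

*Proof.* Eliminating a cycle helps every agent on it and leaves the bundles unchanged. Step 1 therefore terminates and increases no $e_{ij}$.

Consider step 3 of any turn, including an incomplete last turn. Each bundle receives at most one block. If $e_{ij}\le0$ before this step, then $e_{ij}\le\beta_{ij}$ after it. If $e_{ij}>0$ and $A_j$ receives a block $H$, then $i$ picked earlier in the step and took a block worth at least $v_i(H)$. So a positive $e_{ij}$ does not increase. This proves the first claim.

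Now suppose that it is $i$'s own turn and she picks a block of value $y$. If $e_{ij}>0$ before step 3, then $A_j$ is frozen or its owner comes after $i$. It receives nothing, so $e_{ij}$ drops by $y$. By induction over the turns,
$$e'_{ij}\le\max\{e_{ij}-Y,\ \beta_{ij}\},$$
where $Y$ is the total value of the blocks that $i$ picks on her own turns.

Fewer than $n^2$ blocks are taken before the first such pick. From each such pick up to just before the next, or to the end of the round, at most $n^2$ blocks are taken. None of them is worth more to $i$ than that pick. For $\ell\ge1$ the round distributes all $N$ blocks, so $T_i(\ell)\le n^2Y$. ∎

**Lemma 2 (Predicted Round).** *System (2) has a solution. If an active agent $i$ satisfies $\big|v_i(I)-V_i|I|\big|\le\zeta$ for every interval $I\subseteq P_\ell$, then*
$$e'_{ij}\le\max\{e_{ij}-sV_i2^{-\ell},\ 0\}+2\zeta\quad\text{for all }j.$$

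*Proof.* Choose $\pi'$ to maximize $\sum_{i\text{ active}}a_{i\pi'(i)}$. The sum is nonnegative, since $\pi$ gives $0$. Each term is at most $s$, so any subset of the terms sums to at least $-ns$.

On the unfrozen bundles, give the arc from $\pi'(i)$ to $j$ the weight $a_{ij}-a_{i\pi'(i)}$. Optimality of $\pi'$ excludes cycles of positive weight. Let $r_j$ be the largest weight of a possibly empty path starting at $j$. Then
$$0\le r_j\le2ns,\qquad r_{\pi'(i)}\ge a_{ij}-a_{i\pi'(i)}+r_j.$$
We have $\sum_jr_j\le1/4$ and $1-2^{\ell-\ell'}\ge1/2$. The required total is therefore reached by $q_j=r_j+c$ for a common $c\ge1/(4n)=2ns$. This gives (2) for unfrozen $j$. For frozen $j$, use $a_{i\pi'(i)}+q_{\pi'(i)}\ge ns\ge a_{ij}$.

Finally, write $X=V_i2^{-\ell}$. Since $e_{i\pi'(i)}\ge Xa_{i\pi'(i)}$,
$$
\begin{aligned}
e'_{ij}&=e_{ij}-e_{i\pi'(i)}+v_i(I_j)-v_i(I_{\pi'(i)})\\
&\le e_{ij}-X\big(a_{i\pi'(i)}+q_{\pi'(i)}-q_j\big)+2\zeta\\
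&\le e_{ij}-Xa_{ij}+2\zeta=\max\{e_{ij}-sX,0\}+2\zeta.\qquad∎
\end{aligned}
$$

### B.2 Lemmas for the Random Labels

The next lemma compares the error of one level with the gain available at the next. It holds for every valuation, however uneven.

**Lemma 3 (Error versus Gain).** *Fix $i$ and $\ell$, and condition on which goods lie in $P_\ell$. Except with probability $O(n^4N^{-1/3})$,*
$$\max\{J_i(\ell),\ v_i(P_{\ell+h})\}\le\frac{T_i(\ell+1)}{64n^2}. \tag{3}$$

*Proof.* Restrict attention to the goods in $P_\ell$ and rescale this interval to $(0,1]$. Their labels are independent and uniform.

Put $K=N^{1/3}$. Let $\theta$ be the $K$-th largest of their values, or $0$ if there are fewer than $K$ goods. Call a good *heavy* if its value exceeds $\theta$. Fewer than $K$ goods are heavy. Set $w(g)=\min\{v_i(g),\theta\}$ and $F=\sum_gw(g)$. Then $F\ge K\theta$, so $\sum_gw(g)^2\le F^2/K$. For every fixed interval $I$,
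$$\mathbb E\,w(I)=|I|F,\qquad\operatorname{Var}w(I)\le|I|F^2/K.$$

The blocks of levels $\ell$ and $\ell+1$, together with $P_{\ell+h}$, are disjoint and have rescaled lengths at most $1/N\le\varepsilon$. Apply Chebyshev's inequality and a union bound, using that these lengths sum to at most $1$. Except with probability $2/(\varepsilon^2K)$, all these intervals satisfy $w(I)\le2\varepsilon F$, and also $w((1/4,1/2])\ge F/4-\varepsilon F$. If $F=0$, these statements are automatic.

Except with probability $K^2/N+K/N\le2/K$, no level-$\ell$ block contains two heavy goods and $P_{\ell+h}$ contains none.

On these events, removing the best good from a level-$\ell$ block leaves only goods on which $v_i=w$. The left side of (3) is thus at most $2\varepsilon F$. Since $v_i\ge w$,
$$T_i(\ell+1)\ge F/4-\varepsilon F-2n^2\varepsilon F\ge F/8.$$
Now (3) follows from $16\varepsilon=1/(64n^2)$. ∎

Let $\mathcal F$ consist of $S_1,\dots,S_N$ and the set of goods in $P_b$. It determines every $k_i$. Hence it determines the *schedule*, meaning the levels visited, the type of each round, and the retirement times. Given $\mathcal F$, the labels in $P_b$ are independent and uniform on $P_b$.

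**Lemma 4 (Schedule).** *There are at most $5nh$ measured rounds and $O\big(\sum_i\log(2+k_i-b)\big)$ predicted rounds. Each level from $k_i$ to $k_i+2h-1$ is visited and measured, with $i$ active.*

*Proof.* A measured level is at most $b$ or lies in $[k_i-h,k_i+2h)$ for some $i$. There are at most $b+1+3nh\le5nh$ such levels.

While the smallest active $k_i$ stays the same, the first predicted round has $d\le k_i-b$, and each predicted round multiplies $d$ by at most $3/4$. This gives the second count.

A predicted round never passes an active $k_i$, since $\lceil d/4\rceil\le d$. From level $k_i$ until $i$ retires, we have $d\le0$, so every round is measured. ∎

**Lemma 5 (Good Event).** *With probability at least $1-\delta$, the following hold for every agent $i$.*

- **(E1)** $\sigma_i^2/2\le\hat\sigma_i^2\le2\sigma_i^2$.
- **(E2)** *From initialization onward, $M_{ij}\ge\mu_i$ for all $j$.*
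- **(E3)** *Inequality (3) holds at every measured level $\ell$.*
- **(E4)** *If $i$ is active in a predicted round from $\ell$ to $\ell'$, then $\big|v_i(I)-V_i|I|\big|\le\varepsilon V_i2^{-\ell'}$ for all intervals $I\subseteq P_\ell$.*
- **(E5)** $v_i(P_{k_i+h})\le\mu_i/2$.

*Proof.* **(E1).** Given the goods in $P_b$, each $2v_i(S_t\cap P_b)-W_i$ is a sum of their values with independent random signs. Its square has mean $\sigma_i^2$ and variance at most $2\sigma_i^4$. By Chebyshev's inequality, (E1) fails for $i$ with probability at most $8/N$.

Suppose that (E1) holds and $W_i>0$. Since $W_i^2\le m\sigma_i^2$, the cap $2m$ has no effect, and
$$\frac{W_i^2}{2\sigma_i^2}\le2^{k_i-b}\le\frac{4W_i^2}{\sigma_i^2}.$$
Together with $\sigma_i^2\le\mu_iW_i$, this yields
$$\sigma_i^2\le4W_i^22^{b-k_i},\qquad V_i2^{-k_i}\le2\mu_i. \tag{4}$$
Both inequalities also hold when $W_i=0$.

**(E2).** The initial block $H_j$ of $A_j$ has length $1/(2N)$, while $|P_b|=1/N^2$. List the goods by decreasing $v_i$, breaking ties in a fixed way. The first to land in $H_j\cup P_b$, if there is one, lands in $P_b$ with probability at most $2/N$. In every other case, $M_{ij}\ge\mu_i$.

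**(E3).** Levels $\ell\le b$ are always measured, and Lemma 3 applies directly. For $\ell>b$, condition on $\mathcal F$, which fixes the schedule, and on the set of goods in $P_\ell$. The labels in $P_\ell$ remain independent and uniform, so Lemma 3 applies again. By Lemma 4, the total failure probability over all agents is $O(n^6hN^{-1/3})$.

For the last two events, condition on any $\mathcal F$ satisfying (E1).

**(E4).** Let $U_g$ be the label of $g\in P_b$ multiplied by $2^b$. For $0\le y<1$, define
$$Z(y)=\sum_{g\in P_b}v_i(g)\Big(1-\frac{\mathbf 1[U_g>y]}{1-y}\Big)=\frac{v_i((0,2^{-b}y])-W_iy}{1-y}.$$
This is a right-continuous martingale, because $\Pr[U_g>y'\mid U_g>y]=(1-y')/(1-y)$ for $y'\ge y$. Its second moment is $\sigma_i^2y/(1-y)$.

In a predicted round, $y_0=2^{b-\ell}\le1/2$ and $k_i\ge\ell+d$. By (4),
$$\mathbb E\,Z(y_0)^2\le2\sigma_i^2y_0\le8\,(V_i2^{-\ell})^2\,2^{-d}.$$
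Doob's maximal inequality gives $\sup_{y\le y_0}|Z(y)|\le V_i2^{-\ell}2^{-3d/8}$, except with probability $8\cdot2^{-d/4}$. Every interval is a difference of two prefixes. Using $\ell'\le\ell+d/4+1$, $d>h$ and (1), its prediction error is at most
$$2V_i2^{-\ell}2^{-3d/8}\le4\cdot2^{-d/8}V_i2^{-\ell'}\le\varepsilon V_i2^{-\ell'}.$$
This bound covers all intervals simultaneously, including those chosen adaptively.

For each value of the smallest active $k_i$, the predicted rounds have distinct integer gaps $d>h$. The total failure probability is therefore at most $n^2\sum_{d>h}8\cdot2^{-d/4}=O(n^2N^{-1/4})$.

**(E5).** By (4), the conditional mean of $v_i(P_{k_i+h})$ is $V_i2^{-k_i-h}\le2\mu_i/N$. If $\mu_i>0$, Markov's inequality bounds the failure probability by $4/N$. If $\mu_i=0$, the event is automatic.

All the failure probabilities sum to $O(n^6hN^{-1/4})$, which is at most $\delta$ for large enough $C$. ∎

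### B.3 Proof of Theorem 1

The algorithm allocates every good by construction. Step 2 uses $n(N+1)$ queries. Each round uses at most $n^2$ queries on bundles, and a measured round uses at most $nN$ more on blocks. Since $k_i-b\le\lceil\log(2m)\rceil$, Lemma 4 gives the query bound.

We now assume (E1)–(E5) and prove that the output is EF1. Fix an agent $i$.

**Step 1: One recursion for both kinds of round.** For a round from $\ell$ to $\ell'$ in which $i$ is active, define a gain $\Gamma(\ell)$ and an error $B(\ell)$:

| Round | $\Gamma(\ell)$ | $B(\ell)$ |
|---|---|---|
| Measured | $T_i(\ell)/n^2$ | $J_i(\ell)$ |
| Predicted | $V_i2^{-\ell}/(16n^2)$ | $2\varepsilon V_i2^{-\ell'}$ |

For $\ell\ge1$ and every $j$,
$$e'_{ij}\le\max\{e_{ij}-\Gamma(\ell),\ M'_{ij}+B(\ell)\}. \tag{5}$$
For a measured round, this follows from Lemma 1 and $\beta_{ij}\le M'_{ij}+J_i(\ell)$. For a predicted round, it follows from Lemma 2 and (E4), because $2\varepsilon V_i2^{-\ell'}\le\varepsilon V_i2^{-\ell}$ and $s-\varepsilon\ge1/(16n^2)$.

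**Step 2: Each gain covers the preceding error.** Suppose that $i$ is active in consecutive rounds starting at $\ell$ and $\ell'$. We claim that
$$B(\ell)\le\Gamma(\ell')/2. \tag{6}$$
Write $X=V_i2^{-\ell'}$ and consider the four cases.

- *Measured, then measured.* The claim follows from (E3).
- *Measured, then predicted.* By (E4) for the second round, $T_i(\ell')\le X/2+\varepsilon X\le X$. Then (E3) gives $B(\ell)\le X/(64n^2)\le\Gamma(\ell')/2$.
- *Predicted, then predicted.* Here $B(\ell)=2\varepsilon X\le X/(32n^2)=\Gamma(\ell')/2$.
- *Predicted, then measured.* By (E4) for the first round, the level-$\ell'$ blocks have total value at least $X/2-\varepsilon X$. Each has value at most $X/(2N)+\varepsilon X\le2\varepsilon X$. Hence $T_i(\ell')\ge X/4$, and $\Gamma(\ell')/2\ge X/(8n^2)\ge B(\ell)$.

After initialization, $e_{ij}\le v_i(A_j)\le M_{ij}+J_i(0)$. The first claim of Lemma 1 preserves the bound $e_{ij}\le M_{ij}+J_i(0)$ through the round at level $0$. Induction with (5) and (6) now shows that, after each round at a level $\ell$ where $i$ is active,
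$$e_{ij}\le M_{ij}+B(\ell)\quad\text{for all }j. \tag{7}$$

**Step 3: Slack before retirement.** Put $u=k_i+h$ and $\tau=T_i(u)/(2n^2)$. By Lemma 4, the levels $u-1,\dots,k_i+2h-1$ are all measured with $i$ active.

By (6) and (7), $e_{ij}\le M_{ij}+\tau$ before the round at level $u$. That round has gain $2\tau$. By (E5), every block allocated from then on is worth at most $\mu_i/2$ to $i$. Lemma 1 therefore gives
$$e_{ij}\le\max\{M_{ij}-\tau,\ \mu_i/2\} \tag{8}$$
after that round, and preserves (8) until $i$ retires.

At her retirement the pool is $P_{k_i+2h}$, which lies inside $P_{u-1+h}$. By (E3) at level $u-1$, it is worth at most $\tau$ to her. By (E5), it is also worth at most $\mu_i/2$.

Her own value never decreases afterward, and all later additions come from this pool. Each $e_{ij}$ can thus rise by at most $\min\{\tau,\mu_i/2\}$. By (8) and (E2), the final allocation satisfies
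$$e_{ij}\le\max\{M_{ij},\mu_i\}=M_{ij}.$$
This holds for all $i$ and $j$, so the allocation is EF1. ∎

### B.4 Proof of Theorem 2

Assumption 1 gives $W_i^2\le\kappa^2\mu_i^2\le\kappa^2\sigma_i^2$. On the event of Lemma 5, (E1) then implies $k_i-b\le\lceil\log(2\kappa^2)\rceil$. By Lemma 4 there are $O(n\log\log\kappa)$ predicted rounds. The remaining costs and the correctness proof are those of Section B.3. ∎

### B.5 Proof of Theorem 3 and Corollary 1

**The distribution.** Let $\lambda=2\sqrt{\ln m}$. Give all agents the same valuation $v$, with independent values $v(g)\sim\mathcal N(\lambda,1)$. The event $\mathcal E$ that all values lie in $[0,2\lambda]$ has probability at least $1-2/m$.

Let $Q=\lfloor\frac13\log\log m\rfloor$. We may assume that the algorithm makes exactly $Q$ queries, extending it arbitrarily to answers that no nonnegative valuation could give. By averaging, it suffices to fix its coins and show that the probability of $\mathcal E$ together with an EF1 output is $o(1)$, uniformly in the coins.

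Treat the output bundle $A_1$ as query number $Q+1$. On $\mathcal E$, EF1 implies $|v(A_1)-v(A_j)|\le2\lambda$ for all $j$, and so
$$|v(A_1)-v(G)/n|\le2\lambda. \tag{9}$$

**The potential.** Let $\Pi_t$ be the partition of $G$ generated by the first $t$ queried sets. It has at most $2^t$ cells. Define
$$\Delta_t=\min\{|v(S)-v(G)/n|:S\text{ is a union of cells of }\Pi_t\}.$$
Set $D_0=\sqrt m$ and $D_{t+1}=D_t^{1/3}$. With probability $1-o(1)$ we have $v(G)\ge m$, and then $\Delta_0=v(G)/n\ge D_0$.

Write $\Lambda=\log m$. Since $(\log 3)/3<0.53$, we have $\log D_Q\ge\Lambda^{0.47}/2$. For large $m$, it follows that $D_{Q+1}>2\lambda$ and that $D_{t+1}\le D_t/2$ for all $t\le Q$.

**One query.** Condition on the first $t$ queried sets and the values of all cells of $\Pi_t$. These data determine $\Delta_t$, $v(G)$ and $\Pi_{t+1}$. Whether the algorithm queries a given sequence of sets depends only on the cell values of the partition that the sequence generates. The conditional law of $v$ is therefore that of independent Gaussians conditioned on their sum in each cell.

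Suppose that $\Delta_t\ge D_t$. For a union $S$ of cells of $\Pi_{t+1}$, put
$$r=\sum_{R\in\Pi_t}\min\{\#(R\cap S),\ \#(R\setminus S)\}.$$
Then $S$ differs in exactly $r$ goods from some union of cells of $\Pi_t$. There are two cases.

- If $r\le D_t/(4\lambda)$, then on $\mathcal E$ we have $|v(S)-v(G)/n|\ge D_t-2\lambda r\ge D_{t+1}$.
- Otherwise $v(S)$ is conditionally Gaussian with variance
$$\sum_{R\in\Pi_t}\frac{\#(R\cap S)\,\#(R\setminus S)}{\#R}\ge\frac r2>\frac{D_t}{8\lambda}.$$
It falls within $D_{t+1}$ of $v(G)/n$ with probability at most $D_{t+1}\sqrt{8\lambda/D_t}=\sqrt{8\lambda}\,D_t^{-1/6}$.

There are at most $2^{2^{t+1}}$ unions $S$. Hence
$$\Pr[\mathcal E,\ \Delta_t\ge D_t,\ \Delta_{t+1}<D_{t+1}]\le2^{2^{t+1}}\sqrt{8\lambda}\,D_t^{-1/6}.$$

**Conclusion.** Summed over $t=0,\dots,Q$, these probabilities are at most
$$(Q+1)\sqrt{8\lambda}\;2^{\,2\Lambda^{1/3}-\Lambda^{0.47}/12}=o(1).$$
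So with probability $1-o(1)$, the event $\mathcal E$ holds and $\Delta_{Q+1}\ge D_{Q+1}>2\lambda$. In that case (9) fails, which proves Theorem 3.

The first statement of Corollary 1 combines Theorems 1 and 3. For the second, the upper bound comes from stopping SeedEF1 at the query budget of Theorem 2. The lower bound comes from applying Theorem 3 to $\lfloor\kappa\rfloor$ goods and adding $m-\lfloor\kappa\rfloor$ worthless goods. ∎

### B.6 Proof of Proposition 1

**(a)** We adapt the two-goods instance of Oh et al. (2021). Consider identical valuations with either one good of value $1$ or two goods of value $1/2$, all other goods being worthless. There are finitely many of these, so almost every outcome of the coins is correct on all of them. Fix such an outcome, and give value $1$ to a uniformly random good $g^*$.

Suppose that more than $n$ choices of $g^*$ are consistent with the answers at termination. Two of them then share a bundle. Giving these two goods value $1/2$ each produces the same answers and makes the output fail EF1, a contradiction.

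The answers are binary, so at most $2^Q$ terminating transcripts have length at most $Q$. The algorithm therefore stops within $Q$ queries with probability at most $n2^Q/m$. Taking $Q=\lfloor\log(m/(2n))\rfloor$ proves the claim.

**(b)** This is a standard counting argument; Feige (2024) proves a related bound for binary valuations. Use the distribution of Section B.5. For a fixed set $A_1$, the Gaussian variable $v(A_1)-v(G)/n$ has variance at least $m/n^2$. So (9) holds with probability at most $2\lambda n/\sqrt m$.

With its coins fixed, an algorithm receiving at most $L$ bits has at most $2^{L+1}$ possible outputs. Therefore
$$\tfrac12\big(1-\tfrac2m\big)\le2^{L+2}\lambda n/\sqrt m,$$
which gives $L\ge(\frac12-o(1))\log m$. ∎
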